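# Scalable alternating reflections without a coarse space for Laplace and Stokes problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the alternating method of reflections can be made scalable solely by choosing the sequence in which the holes are visited. We consider Laplace and Stokes problems in three-dimensional domains with $N$ holes, under a separation condition that allows arbitrary sizes and Lipschitz shapes. For every numbering of the holes and every $0\le n\le N$, at most $n$ reflections can be appended to the usual sweep so that the squared energy contraction factor is at most $1-c((n+1)/N)^{4/3}$. The constant depends only on the separation parameter, and for a prescribed numbering the estimate is sharp up to a constant for every $n$. Hence $(1+\varepsilon)N$ reflections per cycle give a rate independent of $N$, with no coarse problem and no relaxation parameter. On cubic arrays of spheres, no cycle of length $(1+o(1))N$ has this property, whatever its order. For the Laplace problem on such arrays, placed away from the outer boundary, we also give an explicit scalable cycle.

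## 1. Introduction

We study how the order of the corrections affects the alternating method of reflections in perforated domains of $\mathbb R^3$. Each step of this method restores the boundary condition on one hole and acts on the error as an orthogonal projection. The method therefore converges for every numbering of the holes [11, 12], but it slows down as their number $N$ grows.

The established remedy is a coarse correction. It was introduced and tested by Ciaramella, Gander, Halpern, and Salomon [4]. Park [16] proved that a symmetric two-level preconditioner has a condition number independent of $N$ for separated holes, for both Laplace and Stokes problems. Its coarse problem is a dense system of order $N$ or $3N$.

Let $E$ be the error propagation operator of one cycle of reflections, and put $\kappa=(1-\|E\|^2)^{-1}$, with the energy norm. For the alternating method, Park proved $\kappa\lesssim N^2$. He also observed numerically that $\kappa$ depends strongly on the numbering, and he turned to parallel corrections because no order with a satisfactory bound was in sight [16, Section 4.3].

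We determine how long a cycle must be for such an order to exist. A cycle is allowed to visit some holes more than once. Our results are as follows.

1. Under the separation condition of [16], any sweep can be followed by at most $n\le N$ further reflections so that
$$\kappa\lesssim\Big(\frac N{n+1}\Big)^{4/3}.$$
This holds for both models, uniformly in the sizes, shapes, and positions of the holes and in the ambient domain (Theorem 4.3). For a prescribed numbering, it is sharp for every $n$ (Theorem 5.1).
2. On a cubic array of spheres, every cycle of length at most $N+n$ has $\kappa\gtrsim\min\{N^{1/3},(N/(n+1))^{1/2}\}$. The number of cycles needed to halve every error is at least a constant times the square root of this quantity (Theorem 5.2).
3. For the Laplace problem on a cubic array whose distance from the outer boundary is at least its side length, a scalable cycle of length at most $(1+\varepsilon)N$ can be written down from the integer coordinates of the centers (Theorem 6.3).

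Thus any fixed positive fraction of repeated reflections suffices for scalability, and a vanishing fraction does not. After symmetrization, these cycles give preconditioners with bounded condition numbers that consist only of single-hole solves.

The closest earlier results concern the Gauss–Seidel method. Oswald's bound for triangular truncation [14], combined with the spectral estimates of [16], gives $\kappa\lesssim N^{4/3}\log^2N$ for a sweep. For matrices, Oswald and Zhou [15] removed the logarithm by choosing a permutation. Their bound still contains the square of the largest eigenvalue, which can be of order $N^{2/3}$ for reflections. Sun and Ye [19] showed that permutations cannot avoid such a loss for general matrices. Recent analyses of cyclic and reshuffled orders include [21, 23].

Independent random choices behave better [9, 18]. Together with the lower spectral bound in [16], they reduce each given error in mean square by a fixed factor in $O(N)$ reflections. This does not provide a fixed cycle that contracts all errors, as a preconditioner requires. Passing to such a cycle through the Hilbert–Schmidt norm gives length $O(N\log N)$.

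We select the additional reflections by a barrier argument in the spirit of Batson, Spielman, and Srivastava [1]. As in online row sampling [5], the selected steps are counted by a determinant. Here the subspaces are infinite-dimensional, and each selection changes all later candidates. We bound the determinant by means of the triangular structure of the sweep and the Cwikel–Lieb–Rozenblum inequality.

Section 2 recalls the setting. Section 3 presents the selection argument in an abstract Hilbert space, and Section 4 applies it to reflections. The lower bounds are in Section 5 and the explicit cycle is in Section 6. Section 7 lists open questions.

### 1.1. Notation

We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the separation parameter $\beta$ unless stated otherwise. The Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$, and $\mathbf 1_Z(S)$ is the spectral projection of a self-adjoint operator $S$ on a set $Z$. For a Hilbert–Schmidt operator $X$, let
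$$\ell(X)=\log\det(I+X^*X).$$
The function $\log\det(I+\cdot)$ is monotone and subadditive on positive trace class operators. Consequently, for contractions $A$ and $B$,
$$\ell(X)\le\|X\|_{\rm HS}^2,\qquad \ell(AXB)\le\ell(X),\qquad \ell(X+Y)\le2\ell(X)+2\ell(Y).\tag{1.1}$$

## 2. The method of reflections

In this section, we describe the two models, following [16], and collect the known results that we use.

### 2.1. Model problems

Let $\Omega\subset\mathbb R^3$ be a bounded connected Lipschitz domain. The holes $O_1,\dots,O_N$ are connected Lipschitz subdomains with boundaries $\Gamma_i$, and $\Omega\setminus\bigcup_i\overline O_i$ is connected. In this perforated domain we solve the homogeneous Laplace or Stokes equations, with $u=0$ on $\partial\Omega$ and $u=g_i$ on $\Gamma_i$. For the Stokes problem, each $g_i$ has zero flux.

**Assumption 2.1.** There are a number $0<\beta\le1$ and balls $B(x_i,a_i)\supset O_i$ such that the balls $U_i=B(x_i,(1+\beta)a_i)$ are pairwise disjoint and contained in $\Omega$.

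Let $V=H_0^1(\Omega)$ for the Laplace problem and $V=\{v\in H_0^1(\Omega)^3:\operatorname{div}v=0\}$ for the Stokes problem. In both cases the norm is $\|v\|=\|\nabla v\|_{L^2(\Omega)}$. With $\gamma_i$ denoting the trace on $\Gamma_i$, set
$$H_i=(\ker\gamma_i)^\perp,\qquad H=\overline{H_1+\dots+H_N}.$$
Let $P_i$ be the orthogonal projection onto $H_i$. Note that $P_iv$ depends only on $\gamma_iv$.

The solution, extended into the holes, is the element of $H$ with traces $g_i$. A reflection at the $i$th hole adds to the iterate the element of $H_i$ that corrects its trace on $\Gamma_i$. It maps the error $e\in H$ to $(I-P_i)e$.

### 2.2. Schedules

A *word* is a finite sequence $w=(i_1,\dots,i_r)$ of indices, and $n_i(w)$ is the number of occurrences of $i$ in it. A *schedule* is a word containing every index. We define, on $H$,
$$E_w=(I-P_{i_r})\cdots(I-P_{i_1}),\qquad \kappa(w)=\frac1{1-\|E_w\|^2}.$$
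The *sweep* is the word $(1,\dots,N)$, and we denote its operator by $E_0$. Applying a schedule and then its reverse defines a symmetric preconditioner. The preconditioned operator is $I-E_w^*E_w$, whose condition number is at most $\kappa(w)$.

For $c=(c_i)\in\bigoplus_iH_i$, write $|c|^2=\sum_i\|c_i\|^2$ and $\bar c=\sum_ic_i$. Define
$$(Sc)_i=P_i\bar c,\qquad S=I+L+L^*,$$
where $L$ is block strictly lower triangular. Then $(Sc,c)=\|\bar c\|^2$, and $S$ represents the operator denoted by $D^{-1}S$ in [16]. For an index set $\Lambda$, let $T_\Lambda=\sum_{i\in\Lambda}P_i$, and let $T$ be the sum over all indices.

### 2.3. Relevant existing results

The Xu–Zikatanov identity [22] states that, when $H=\sum_iH_i$, every schedule satisfies
$$\kappa(w)=\sup_{\|v\|=1}\ \inf_{\substack{v_t\in H_{i_t}\\ \sum_t v_t=v}}\Xi,\qquad \Xi=\sum_{t}\Big\|P_{i_t}\sum_{s\ge t}v_s\Big\|^2.\tag{2.1}$$
We call $\sum_{s\ge t}v_s$ the *tail* at step $t$. Telescoping the squared norms of the tails gives, for every decomposition,
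$$\|v\|^2+\sum_t\|v_t\|^2\le2\Big(\sum_t\|v_t\|^2\Big)^{1/2}\Xi^{1/2}.\tag{2.2}$$

Suppose that Assumption 2.1 holds, and let $U_i'=B(x_i,(1+\beta/2)a_i)$. We use the localization in [16, Lemma 4.4], obtained by cutting off $v$ or its vector potential. For $v\in V$, it gives $\mathcal R_iv\in V$ that equals $v$ on $B(x_i,a_i)$, vanishes outside $U_i'$, and satisfies the middle inequality in
$$\|P_iv\|^2\le\|\mathcal R_iv\|^2\lesssim\int_{U_i'}\big(|\nabla v|^2+a_i^{-2}|v|^2\big)\lesssim\|v\|^2.\tag{2.3}$$
The first inequality holds because $P_iv=P_i\mathcal R_iv$. The last follows from the Hölder and Sobolev inequalities and holds with $U_i$ as well.

Since $|c|^2=(\bar c,\sum_i\mathcal R_ic_i)$ and the supports are disjoint, we recover the lower spectral bound of [16]:
$$|c|\lesssim\|\bar c\|,\qquad \|v\|^2\lesssim(Tv,v)\quad(v\in H).\tag{2.4}$$
Indeed, the first estimate makes $c\mapsto\bar c$ an isomorphism onto $H$, so $S$ and $T$ are unitarily equivalent. In particular, $H$ is the direct sum of the $H_i$.

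Finally, we use the Cwikel–Lieb–Rozenblum inequality [17, Theorem XIII.12] in the following form. If $0\le\rho\in L^{3/2}(\mathbb R^3)$, then the form $\int\rho|v|^2$ is compact relative to $\int|\nabla v|^2$, and its $l$th largest eigenvalue satisfies
$$\lambda_l\le C\,l^{-2/3}\|\rho\|_{L^{3/2}}\tag{2.5}$$
with an absolute constant $C$. This remains true for vector fields and on closed subspaces such as $H$.

## 3. Selection of additional corrections

In this section, $H$ is any real Hilbert space and $H_1,\dots,H_N$ are closed subspaces with dense sum. We keep the notation of Section 2.2 and assume that $L$ is Hilbert–Schmidt. For weights $W=\operatorname{diag}(W_1,\dots,W_N)$ with scalars $W_i\ge0$, define
$$\Psi(W)=\ell(W^{1/2}L^*).$$
We first estimate $\Psi$ and then show that it bounds the number of additional corrections.

### 3.1. A determinant estimate

The following lemma is a weighted determinant form of Matsaev's weak-type estimate for triangular truncation; see [8]. We give a direct proof.

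**Lemma 3.1.** *Suppose that $L^*$ is the block strictly upper triangular part of $F+J$, where $F$ is positive semidefinite and trace class and $J$ is Hilbert–Schmidt. Let $f_i=\operatorname{tr}F_{ii}$, and let $b_i$ be the squared Hilbert–Schmidt norm of the $i$th block row of $J$. Then*
$$\Psi(W)\le12\Big(\sum_if_i\Big)^{1/2}\Big(\sum_iW_if_i\Big)^{1/2}+2\sum_iW_ib_i.$$

*Proof.* Write $X_+$ for the block strictly upper triangular part of $X$. Let $G$ be positive semidefinite and trace class, with block diagonal part $\Delta$, and put $Y=G_++\Delta/2$. Then
$$(I+Y)^*(I+Y)=I+G+Y^*Y\ge I+Y^*Y.$$
Since $I+Y$ is block triangular, $\ell(Y)\le2\log\det(I+\Delta/2)\le\operatorname{tr}G$. Also $\ell(\Delta/2)\le\frac12\operatorname{tr}G$, because $\log(1+y^2)\le y$ for $y\ge0$. By (1.1),
$$\ell(G_+)\le3\operatorname{tr}G.$$

For $\alpha>0$, let $\Theta=\alpha I+W/\alpha$ and $G=\Theta^{1/2}F\Theta^{1/2}$. In the factorization
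$$W^{1/2}F_+=\big(W^{1/2}(\alpha\Theta)^{-1/2}\big)\,G_+\,\big(\alpha^{1/2}\Theta^{-1/2}\big),$$
both outer factors are contractions. Therefore
$$\Psi(W)\le2\ell(G_+)+2\|W^{1/2}J_+\|_{\rm HS}^2\le6\sum_i(\alpha+W_i/\alpha)f_i+2\sum_iW_ib_i.$$
It remains to take the infimum over $\alpha$. ∎

### 3.2. The selection algorithm

For a word $w$, let $\delta_w(f)=\|f\|^2-\|E_wf\|^2$, and let $\delta_0$ be this form for the sweep. If $d_t\in H_{i_t}$ are the successive corrections subtracted from $f$, then $\delta_w(f)=\sum_t\|d_t\|^2$. The next inequality is known as Gao's union bound [7, 13].

**Lemma 3.2.** *For every word $w$ and every $f\in H$, we have $\delta_w(f)\le4\sum_in_i(w)\|P_if\|^2$.*

*Proof.* Since $f-E_wf=\sum_td_t$, we have
$$0\le\|f-E_wf\|^2=-\delta_w(f)+2\sum_t(P_{i_t}f,d_t).$$
Apply the Cauchy–Schwarz inequality to the last sum. ∎

Let $c(e)\in\bigoplus_iH_i$ collect the corrections made by the sweep, starting from $e$. The error immediately after step $i$ is annihilated by $P_i$. Hence
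$$\delta_0(e)=|c(e)|^2,\qquad P_iE_0e=-(L^*c(e))_i.\tag{3.1}$$
If $c(e)=0$, then $P_ie=0$ for all $i$, and so $e=0$. Thus $\delta_0$ is positive definite.

Fix a finite-dimensional subspace $\mathcal U\subset H$. We identify quadratic forms on $\mathcal U$ with matrices by means of a $\delta_0$-orthonormal basis. Fix also a partition of the indices into nonempty classes $\Lambda_j$, numbers $\omega_j,\theta_j\in(0,1]$, and an integer $k\ge1$.

> **Algorithm 1** (selection of a word).
>
> Start with the empty word $w$ and with $A_j=I$ for every class. Repeat the following until step (b) has been carried out $k$ times.
>
> Let $B_i$ be the form $e\mapsto\|P_iE_wE_0e\|^2$ on $\mathcal U$, for the current word $w$.
>
> (a) If $\omega_j\operatorname{tr}(A_j^{-1}B_i)\ge1$ for some $j$ and some $i\in\Lambda_j$, choose one such pair, add $\omega_jB_i$ to $A_j$, and append $i$ to $w$.
>
> (b) Otherwise, for every $j$, subtract $\dfrac{\theta_j\omega_j}{2|\Lambda_j|}\displaystyle\sum_{i\in\Lambda_j}B_i$ from $A_j$.

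**Lemma 3.3.** *Algorithm 1 terminates. Let $w$ be its output, let $t_j$ be the number of letters of $w$ in $\Lambda_j$, and let $w_1,\dots,w_k$ be the prefixes of $w$ at which step (b) occurs. Then, for every $j$ and every $e\in\mathcal U$,*
$$t_j\log2\le\theta_jk+\Psi\big(4\omega_j\operatorname{diag}(n_i(w))\big),\tag{3.2}$$
$$\frac{\theta_j\omega_j}{2|\Lambda_j|}\sum_{l=1}^k\sum_{i\in\Lambda_j}\|P_iE_{w_l}E_0e\|^2\le\|e\|^2-\|E_wE_0e\|^2.\tag{3.3}$$

*Proof.* For $X\ge0$, we have $\det(I+X)\ge1+\operatorname{tr}X$. If moreover $\operatorname{tr}X<1$, then $I-X>0$ and $\det(I-X)\ge1-\operatorname{tr}X$. Thus step (a) at least doubles $\det A_j$. Step (b) keeps each $A_j$ positive definite and multiplies its determinant by at least $1-\theta_j/2\ge e^{-\theta_j}$.

The forms $B_i$ selected in step (a), over all classes, add up to $e\mapsto\delta_w(E_0e)$. At every stage, therefore,
$$A_j(e)\le\delta_0(e)+\omega_j\delta_w(E_0e)\le\|e\|^2.$$
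The determinants are bounded, so the algorithm terminates.

Let $W=4\omega_j\operatorname{diag}(n_i(w))$. Lemma 3.2 and (3.1) give
$$A_j(e)\le|c(e)|^2+|W^{1/2}L^*c(e)|^2.$$
Since $e\mapsto c(e)$ is an isometry for $\delta_0$, we obtain $2^{t_j}e^{-\theta_jk}\le\det A_j\le e^{\Psi(W)}$. This is (3.2).

The left side of (3.3) is the total form subtracted from $A_j$. As $A_j$ remains positive, this total is at most $\delta_0(e)+\delta_w(E_0e)$, which is the right side. ∎

## 4. Scalable schedules for general configurations

In this section, we estimate $\Psi$ for the two model problems and prove the main theorem. A large hole surrounded by many small ones can contribute much more to $\Psi$ than a typical hole. We show that such holes are rare, and we place them in separate classes.

### 4.1. Spectral estimates

Let $\Pi_i$ extract the $i$th component of an element of $\bigoplus_jH_j$. We define measures on $[0,\infty)$ by
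$$\nu_i(Z)=\|\Pi_i(S-I)\mathbf 1_Z(S)\|_{\rm HS}^2.$$

**Lemma 4.1.** *Under Assumption 2.1, we have $\|S\|\lesssim N^{2/3}$. Moreover, for every index set $\Lambda$ and every $\tau\ge1$,*
$$\sum_{i\in\Lambda}\nu_i([0,\tau])\lesssim\tau^{1/2}|\Lambda|^{2/3}N^{1/3}.\tag{4.1}$$
*In particular, $\|L\|_{\rm HS}^2\lesssim N^{4/3}$.*

*Proof.* We first prove that
$$\nu_i([0,\tau])\lesssim\tau.\tag{4.2}$$
Let $c$ lie in the range of $\mathbf 1_{[0,\tau]}(S)$, and let $z=\bar c-c_i$. Then $\Pi_i(S-I)c=P_iz$ and $\|z\|\le2\tau^{1/2}|c|$. The function $z$ solves the homogeneous Laplace or Stokes equations in $U_i$, so its components are biharmonic there. Interior estimates give
$$a_i^3|\nabla z(\xi)|^2+a_i|z(\xi)|^2\lesssim\int_{U_i}\big(|\nabla z|^2+a_i^{-2}|z|^2\big)\lesssim\tau|c|^2,\qquad\xi\in U_i'.$$
For fixed $\xi$, the left side is a sum of squares of at most twelve linear functionals of $c$. Its sum over an orthonormal basis of the range is therefore also $\lesssim\tau$. Integrating over $U_i'$ and using (2.3) proves (4.2).

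Next, let $\rho_\Lambda=\sum_{i\in\Lambda}a_i^{-2}\mathbf 1_{U_i}$, so that $\|\rho_\Lambda\|_{L^{3/2}}\lesssim|\Lambda|^{2/3}$. By (2.3), there is $C_1\ge1$, depending only on $\beta$, such that
$$(T_\Lambda v,v)\le C_1\Big(\|v\|^2+\int\rho_\Lambda|v|^2\Big).\tag{4.3}$$
Apply this with all indices and use (2.5). We obtain $\|S\|=\|T\|\lesssim N^{2/3}$. We also see that, for $\tau\ge2C_1$, the projection $\mathbf 1_{(\tau,2\tau]}(S)$ has rank $d\lesssim N\tau^{-3/2}$.

Let $c^1,\dots,c^d$ be orthonormal eigenvectors of $S$ spanning its range, with eigenvalues $\sigma_l$. The functions $v^l=\sigma_l^{-1/2}\overline{c^l}$ are orthonormal, and $P_iv^l=\sigma_l^{1/2}c_i^l$. By (4.3), (2.5), and the Ky Fan maximum principle,
$$\sum_{i\in\Lambda}\nu_i((\tau,2\tau])\le2\tau\sum_{l=1}^d(T_\Lambda v^l,v^l)\lesssim\tau\big(d+|\Lambda|^{2/3}d^{1/3}\big).$$
If $|\Lambda|\ge N\tau^{-3/2}$, this is $\lesssim\tau^{1/2}|\Lambda|^{2/3}N^{1/3}$. If $|\Lambda|<N\tau^{-3/2}$, the same bound follows from (4.2). Estimate (4.2) also covers the interval $[0,2C_1]$. Summation over dyadic intervals proves (4.1).

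Finally, $\|L\|_{\rm HS}^2\le\sum_i\nu_i([0,\|S\|])\lesssim N^{4/3}$. ∎

**Lemma 4.2.** *Let Assumption 2.1 hold, and let $1\le k\le N$. The indices can be partitioned into classes $\Lambda_j$, $j\ge0$, with $|\Lambda_j|\le8^{-j}N$, such that all nonnegative weights satisfy*
$$\Psi(W)\lesssim k^{1/3}Y^{2/3}+Y,\qquad Y=\Big(\frac Nk\Big)^{1/3}\sum_j2^j\sum_{i\in\Lambda_j}W_i.$$

*Proof.* Set $\tau_0=2(N/k)^{2/3}$ and
$$p_i=\int\min\{1,(\tau_0/\sigma)^{2/3}\}\,d\nu_i(\sigma).$$
Since $2/3>1/2$, dyadic summation of (4.1) gives
$$\sum_{i\in\Lambda}p_i\lesssim\tau_0^{1/2}|\Lambda|^{2/3}N^{1/3}.$$
Hence $\sum_ip_i\lesssim\tau_0^2k$, and the $l$th largest $p_i$ is $\lesssim\tau_0^{1/2}(N/l)^{1/3}$. Let $\Lambda_j$ consist of the indices whose rank $l$ lies in $(8^{-j-1}N,8^{-j}N]$. Then $|\Lambda_j|\le8^{-j}N$ and $\sum_iW_ip_i\lesssim Y$.

For $s\ge1$, apply Lemma 3.1 with
$$J=(S-I)\mathbf 1_{[0,s\tau_0]}(S),\qquad F=(S-I)\mathbf 1_{(s\tau_0,\infty)}(S).$$
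Here
$$b_i=\nu_i([0,s\tau_0])\le s^{2/3}p_i,\qquad f_i=\int_{(s\tau_0,\infty)}\frac{d\nu_i(\sigma)}{\sigma-1}\le2s^{-1/3}\tau_0^{-1}p_i.$$
It follows that $\Psi(W)\lesssim s^{-1/3}(kY)^{1/2}+s^{2/3}Y$. The case $Y=0$ is trivial. Otherwise, take $s=\max\{1,(k/Y)^{1/2}\}$. ∎

### 4.2. The convergence theorem

We now combine these estimates with Algorithm 1.

**Theorem 4.3.** *Consider the Laplace or the Stokes problem under Assumption 2.1, with any numbering of the holes. For every integer $0\le n\le N$, there is a word $w$ of length at most $n$ such that the sweep followed by $w$ satisfies*
$$\frac1{1-\|E_wE_0\|^2}\le C\Big(\frac N{n+1}\Big)^{4/3}.$$
*The constant $C$ depends only on $\beta$. The word depends on the geometry and the model, but not on the boundary data or the initial iterate.*

*Proof.* Let $1\le k\le N$ be an integer, and let $\mathcal U\subset H$ be finite-dimensional. Run Algorithm 1 with the nonempty classes from Lemma 4.2 and with
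$$\omega_j=\eta\,(k/N)^{1/3}\,2^{-5j/3},\qquad\theta_j=2^{-7j/6},$$
where $0<\eta\le1$ is chosen below.

We first bound the length of $w$. Put $Z=\sum_j2^jt_j$. For the weights in (3.2), the quantity $Y$ of Lemma 4.2 equals $4\eta2^{-5j/3}Z$. Thus
$$t_j\lesssim2^{-7j/6}k+2^{-10j/9}k^{1/3}(\eta Z)^{2/3}+2^{-5j/3}\eta Z.$$
Multiply by $2^j$, sum over $j$, and use Young's inequality to get $Z\lesssim k+\eta Z$. We fix $\eta$, depending only on $\beta$, so that the last term can be absorbed. The length of $w$ is then at most $Z\le C_2k$, where $C_2\ge1$ depends only on $\beta$.

We next estimate the contraction. The choice of parameters gives
$$\frac{\theta_j\omega_j}{|\Lambda_j|}\ge\frac\eta N\Big(\frac kN\Big)^{1/3}2^{j/6}.$$
Multiply (3.3) by $2^{-j/6}$ and sum over $j$. Using (2.4) and $\|E_{w_l}E_0e\|\ge\|E_wE_0e\|$, we obtain
$$\|e\|^2-\|E_wE_0e\|^2\ge c_3\Big(\frac kN\Big)^{4/3}\|E_wE_0e\|^2,\qquad e\in\mathcal U,\tag{4.4}$$
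where $c_3>0$ depends only on $\beta$.

There are finitely many words of length at most $C_2k$. If each of them violated (4.4) at some vector of $H$, we could take $\mathcal U$ to be the span of those vectors and reach a contradiction. Hence one word satisfies (4.4) on all of $H$, and for that word
$$\frac1{1-\|E_wE_0\|^2}\le1+c_3^{-1}(N/k)^{4/3}.$$

For $n\ge C_2$, choose $k=\lfloor n/C_2\rfloor$. For $n<C_2$, take the empty word. In that case (2.1), (2.4), and Lemma 4.1 give
$$\frac1{1-\|E_0\|^2}=\sup_{c\ne0}\frac{|(I+L^*)c|^2}{\|\bar c\|^2}\lesssim N^{4/3}.\qquad\blacksquare$$

**Corollary 4.4.** *Under Assumption 2.1, for either model and every $0<\varepsilon\le1$, there is a schedule of length at most $(1+\varepsilon)N$ with $\kappa\lesssim\varepsilon^{-4/3}$. Its symmetrization is a symmetric positive definite preconditioner with condition number $\lesssim\varepsilon^{-4/3}$.*

*Proof.* Take $n=\lfloor\varepsilon N\rfloor$. ∎

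**Remark 4.5.** The proofs remain valid, with constants depending only on $\beta$, when the $H_i$ are replaced by finite-dimensional subspaces and $H$ by their sum. This covers conforming Galerkin discretizations. One may then take $\mathcal U=H$, and Algorithm 1 computes the schedule in polynomially many arithmetic operations. It uses dense matrices, so we do not claim a fast setup.

**Remark 4.6.** Section 3 also applies to the Gauss–Seidel method for any symmetric positive definite $N\times N$ matrix $S$ with unit diagonal. Use one class, $\theta=1$, $\omega=k/N$, $F=S$, and $J=0$. Then (3.2) gives $t\log2\le k+24\sqrt{kt}$, so the word has length $O(k)$. Estimate (3.3) gives $\kappa\le1+2(N/k)^2/\lambda_{\min}(S)$. The improvement from the exponent $2$ to $4/3$ in Theorem 4.3 comes from Lemma 4.1.

## 5. Lower bounds

In this section, we show that Theorem 4.3 is sharp and that repetitions cannot be replaced by a better numbering. Both results hold for both models, with absolute constants.

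A *cubic array* consists of the balls $B(x,0.3)$ with $x\in X=\{0,\dots,m-1\}^3$, as in the experiments of [16]. We assume that $\Omega$ contains $Q=[-\frac12,m-\frac12]^3$, so that Assumption 2.1 holds with $\beta=\frac12$. We index the holes by their centers.

Let $\sigma_x(v)$ be the mean over $\Gamma_x$ of $v$, or of its first component in the Stokes case. Its Riesz representative $s_x$ belongs to $H_x$, and $\|s_x\|\lesssim1$. The trace and Poincaré inequalities on pairs of adjacent unit cells give
$$\sum_{|x-x'|=1}|\sigma_x(v)-\sigma_{x'}(v)|^2\lesssim\|v\|^2.\tag{5.1}$$

Every cube of side $3s$ in $\Omega$ supports a *bump* $\varphi\in V$ that equals $1$, or $e_1$, on the concentric cube of side $s$ and satisfies
$$|\varphi|+s|\nabla\varphi|\lesssim1,\qquad\|\varphi\|^2\lesssim s.\tag{5.2}$$
In the Stokes case, take $\varphi=\frac12\operatorname{curl}(\chi\,e_1\times(\xi-\xi_0))$, where $\chi$ is a cutoff and $\xi_0$ is the center.

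### 5.1. Prescribed numberings

**Theorem 5.1.** *For either model and all $0\le n\le N$, there is a numbered configuration of $N$ equal balls, with $\beta=\frac12$, that has the following property. Every schedule obtained by inserting at most $n$ letters anywhere into the sweep satisfies*
$$\kappa\gtrsim\Big(\frac N{n+1}\Big)^{4/3}.$$

*Proof.* Let $m$ be the largest multiple of $3$ with $(n+1)m^3\le N$. Since $\kappa\ge1$, we may assume that $m$ is large.

Take $n+1$ translates of the cubic array. Place each at distance at least $R$ from the other arrays, from the remaining holes, and from $\partial\Omega$. If hole $i$ lies in an array and hole $j$ lies outside it, the elements of $H_j$ solve the homogeneous equations in $B(x_i,R)$. Interior estimates and (2.3) then give $\|P_iP_j\|\lesssim R^{-1/2}$. We choose $R$ so that this norm is at most $1/(4N)$.

Within each array, number first the holes with $x_1\equiv0$, then those with $x_1\equiv1$, and last those with $x_1\equiv2\pmod3$. For any schedule in the statement, some array has no repeated hole. In that array, put $z_r=\sum_{x_1\equiv r}s_x$.

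By (5.1), $\|z_r-z_{r'}\|^2\lesssim m^3$. Testing $z_2$ with a bump that is constant on the array gives $\|z_2\|^2\gtrsim m^5$. Hence $(z_1,z_2)\gtrsim m^5$ for large $m$. Since $(z_1,z_2)=\sum_{x_1\equiv1}(s_x,P_xz_2)$, the Cauchy–Schwarz inequality yields
$$\sum_{x_1\equiv1}\|P_xz_2\|^2\gtrsim m^7.$$

Consider any decomposition of $v=z_2-z_0$ along the schedule. Its pieces in the chosen array are determined, because the sum of the $H_i$ is direct. At a hole of this array with $x_1\equiv1$, the tail is therefore $z_2$ plus pieces from outside the array. By (2.2), $\sum_t\|v_t\|^2\le4\Xi$, and there are at most $2N$ pieces. Consequently,
$$\sum_{x_1\equiv1}\|P_xz_2\|^2\le2\Xi+2N\cdot\frac{8N\Xi}{16N^2}=3\Xi.$$
Since $\|v\|^2\lesssim m^3$, (2.1) gives $\kappa\gtrsim m^4$. ∎

### 5.2. Arbitrary schedules

The next result also bounds the powers of $E_w$. It thus rules out a cycle that performs poorly once but well when repeated a bounded number of times.

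**Theorem 5.2.** *Consider either model on a cubic array with $N=m^3$ holes. Let $w$ be any schedule of length at most $N+n$, and set $\varrho=\min\{N^{1/3},(N/(n+1))^{1/2}\}$. Then*
$$\kappa(w)\gtrsim\varrho,\qquad\|E_w^k\|\ge1-Ck\varrho^{-1/2}\quad(k\ge1).$$
*If $w$ is a permutation, then $\kappa(w)\gtrsim N^{2/3}$.*

*Proof.* We may assume that $s=\lfloor\varrho/3\rfloor$ is large. At most $n$ holes are repeated in $w$. The cube $Q$ contains $\gtrsim N/s^3$ nonoverlapping cubes made of $(3s)^3$ unit cells. One of them therefore contains $\lesssim ns^3/N\le s$ repeated holes.

Let $\varphi$ be the bump of this cube. Let $z$ be the orthogonal projection onto $H$ of $\varphi-\sum_x\mathcal R_x\varphi$, where the sum runs over the repeated holes in the cube. Projection onto $H$ preserves all traces, so $z$ vanishes on every repeated hole. By (2.3) and (5.2), $\|z\|^2\lesssim s$.

Cut $w$ into a prefix $w'$ and a suffix $w''$, each containing at least $s^3/4$ of the unrepeated holes in the middle cube of side $s$. Let $e\in H$ have the same traces as $z$ on the unrepeated holes of $w''$, and zero traces on all other holes. Then $P_xe=0$ for all $x$ in $w'$, and $P_x(e-z)=0$ for all $x$ in $w''$.

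Thus $w'$ leaves $e$ unchanged, and $w''$ makes the same corrections to $e$ as to $z$. It follows that
$$\|E_we-e\|\le2\|z\|,\qquad\|e\|^2-\|E_we\|^2\le\|z\|^2.$$

In the middle cube, $\sigma_x(e)$ takes only the values $0$ and $1$, each at least $s^3/4$ times. By the edge-isoperimetric inequality for the grid [2], $\gtrsim s^2$ adjacent pairs carry different values. Hence $\|e\|^2\gtrsim s^2$ by (5.1). The first two claims follow, since $\|E_w^ke-e\|\le k\|E_we-e\|$.

For a permutation, take instead $s=\lfloor m/3\rfloor$, and let $v$ be the sum of $s_x$ over the middle part of a cube of $(3s)^3$ unit cells in $Q$. Testing with the bump gives $\|v\|^2\gtrsim s^5$. The decomposition of $v$ is unique and satisfies $\sum_t\|v_t\|^2\lesssim s^3$. By (2.2), $\Xi/\|v\|^2\gtrsim\|v\|^2/s^3\gtrsim s^2$. ∎

## 6. An explicit schedule for cubic arrays

In this section, we consider the Laplace problem on a cubic array with $\operatorname{dist}(Q,\partial\Omega)\ge m$. We construct a scalable schedule that requires no matrix computations. Sparse sublattices of holes take over the role of coarse grids. The analysis uses a multilevel splitting of BPX type [3] and charges with vanishing moments, as in [6, 20].

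### 6.1. The schedule

Fix an integer $q\ge2$. In this section, hidden constants may depend on $q$. Let $h_k=8^k$, and let $K$ be the largest integer with $h_K\le m$. If $K<q$, then $N$ is bounded in terms of $q$ and we use the sweep alone. We therefore assume $K\ge q$.

Set $X_{q-1}=\emptyset$. For $q\le k\le K$, define
$$\begin{aligned}
X_k&=\{x\in X:\ x_1\equiv x_2\equiv x_3\equiv4^k/2\pmod{4^k}\},\\
Y_k&=\{y\in h_k\mathbb Z^3:\ \operatorname{dist}_\infty(y,Q)<h_k\},\\
J_{k,y}&=\{x\in X_k\cup X_{k-1}:\ |x-y|_\infty\le4h_k\}.
\end{aligned}$$
The sets $X_k$ are pairwise disjoint. A cube of side $h_k$ in $Q$ contains about $h_k$ holes of $X_k$, so the sum of their capacities is comparable to the capacity of the cube.

Split $\{0,\dots,m-1\}$ into intervals containing between $h_q$ and $2h_q$ integers. Their products partition $X$ into *blocks* $D$.

> **Algorithm 2** (one cycle on a cubic array).
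>
> 1. Reflect at the holes of $X_K$.
> 2. For $k=K,K-1,\dots,q$ and each $y\in Y_k$, reflect at the holes of $J_{k,y}$.
> 3. For each block $D$, reflect at the holes of $D$.
>
> All orders left unspecified are arbitrary.

The number of visits to any hole is bounded by an absolute constant, and $|X_k|\le8\cdot64^{-k}N$. Hence the length is at most $(1+C_064^{-q})N$, where $C_0$ is absolute.

### 6.2. Stable decomposition

We represent $v\in H$ by its charge $\mu=-\Delta v=\sum_x\mu_x$, where $\mu_x$ is carried by $\Gamma_x$. We write $v=u(\mu)$ and $|\mu|^2=\sum_x\|u(\mu_x)\|^2$. Then $|\sum_xb_x\sigma_x|^2$ is comparable to $\sum_xb_x^2$, and (2.3) gives
$$|\langle\mu_x,\psi\rangle|\lesssim\|u(\mu_x)\|\,\|\psi\|_{C^1(U_x)}.\tag{6.1}$$
Let $\mathcal P$ be the space of harmonic polynomials of degree at most two. Note that $\sigma_x(p)=p(x)$ for $p\in\mathcal P$.

**Lemma 6.1.** *Every charge has a decomposition*
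$$\mu=\eta_*+\sum_{k=q}^K\sum_{y\in Y_k}\eta_{k,y}+\sum_D\zeta_D$$
*with the following properties. The charges $\eta_*$ and $\eta_{k,y}$ are linear combinations of the $\sigma_x$ with $x\in X_K$ and $x\in J_{k,y}$, respectively. The charge $\zeta_D$ is carried by the holes of $D$. All $\eta_{k,y}$ and $\zeta_D$ annihilate $\mathcal P$, and*
$$|\eta_*|^2+\sum_{k,y}|\eta_{k,y}|^2+\sum_D|\zeta_D|^2\lesssim\|u(\mu)\|^2.\tag{6.2}$$

*Proof.* For $y\in Y_k$, the set $\{x\in X_k:|x-y|_\infty\le2h_k\}$ contains a full grid of spacing $4^k$ with $2^k\ge4$ points in each direction. Let $M_{k,y}\eta$ be the combination $\sum_xb_x\sigma_x$ over this set that agrees with $\eta$ on $\mathcal P$ and has the least $\sum_xb_x^2$. The grid has $h_k$ points. Equivalence of norms on quadratic polynomials, scaling, and duality give
$$|M_{k,y}\eta|^2\lesssim h_k^{-1}\sum_{|\alpha|\le2}\big|\langle\eta,((\cdot-y)/h_k)^\alpha\rangle\big|^2.\tag{6.3}$$
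We define $M_D$ in the same way on $X_q\cap D$, which also contains such a grid.

Choose a smooth $\phi$ supported in $(-1,1)^3$ whose integer translates sum to one, and put $\phi_{k,y}=\phi((\cdot-y)/h_k)$. Let $\mathbf 1_D\mu=\sum_{x\in D}\mu_x$. We set
$$\begin{aligned}
\eta_*&=\sum_{y\in Y_K}M_{K,y}(\phi_{K,y}\mu),\\
\eta_{k,y}&=\sum_{y'\in Y_{k-1}}(M_{k-1,y'}-M_{k,y})(\phi_{k-1,y'}\phi_{k,y}\mu)\qquad(k>q),\\
\eta_{q,y}&=\sum_D(M_D-M_{q,y})(\mathbf 1_D\phi_{q,y}\mu),\\
\zeta_D&=(I-M_D)(\mathbf 1_D\mu).
\end{aligned}$$
The sum telescopes to $\mu$. The support and moment conditions hold by construction.

By (6.1), the terms $\eta_{q,y}$ and $\zeta_D$ contribute $\lesssim|\mu|^2$ to (6.2). This is $\lesssim\|u(\mu)\|^2$ by (2.4).

By (6.3), the other terms contribute $\lesssim\sum_\psi|\langle\mu,\psi\rangle|^2$. Here the family $\{\psi\}$ has boundedly many members for each pair $(k,y)$. They are supported in $y+[-h_k,h_k]^3$ and satisfy $|\nabla^r\psi|\lesssim h_k^{-1/2-r}$ for $r\le2$.

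For $\psi$ and $\psi'$ of levels $k\le k'$, integration by parts gives $|\int\nabla\psi\cdot\nabla\psi'|\lesssim(h_k/h_{k'})^{5/2}$. Each $\psi$ overlaps $O(1)$ functions of level $k'$, and each $\psi'$ overlaps $O((h_{k'}/h_k)^3)$ functions of level $k$. By the Schur test, this block of the Gram matrix has norm $\lesssim h_k/h_{k'}$. The whole Gram matrix is therefore uniformly bounded.

Let $\chi$ be a cutoff that equals one on $Q$, is supported within distance $m/2$ of $Q$, and satisfies $|\nabla\chi|\lesssim1/m$. For $f=\sum_\psi b_\psi\psi$, the Sobolev inequality gives
$$|\langle\mu,f\rangle|=|(u(\mu),\chi f)|\lesssim\|u(\mu)\|\,\|\nabla f\|_{L^2(\mathbb R^3)}\lesssim\|u(\mu)\|\Big(\sum_\psi b_\psi^2\Big)^{1/2}.$$
Hence $\sum_\psi|\langle\mu,\psi\rangle|^2\lesssim\|u(\mu)\|^2$, which proves (6.2). ∎

We next estimate the fields of the pieces. A *part* of a charge means its restriction to a subset of the holes.

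**Lemma 6.2.** *Write $\eta_{k,y}=\sum_{x'}b_{x'}\sigma_{x'}$. For $x\in X_j$ with $j\ge k-1$,*
$$\|P_xu(\eta_{k,y})\|\lesssim|b_x|+h_k^{-1/2}\Big(1+\frac{|x-y|}{h_k}\Big)^{-4}|\eta_{k,y}|.\tag{6.4}$$
*For every $x\in X$,*
$$\|P_xu(\zeta_D)\|\lesssim(1+\operatorname{dist}(x,D))^{-4}|\zeta_D|.\tag{6.5}$$
*The same right sides bound the field of any part of these charges when $x\in J_{k,y}$ and $x\in D$, respectively.*

*Proof.* The Green function satisfies $0<G_\Omega(\xi,\xi')\le(4\pi|\xi-\xi'|)^{-1}$. If $v$ is harmonic in $U_x$, then $\|P_xv\|\lesssim\sup_{U_x}|v|$ by (2.3). Thus $\|P_xs_{x'}\|\lesssim|x-x'|^{-1}$ for $x\ne x'$.

The point $x$ and the $O(8^k)$ points of $J_{k,y}$ belong to the lattice $\frac124^{k-1}\mathbb Z^3$. Hence
$$\sum_{x'\in J_{k,y}\setminus\{x\}}|x-x'|^{-2}\lesssim16^{-k}(8^k)^{1/3}=h_k^{-1}.$$
By the Cauchy–Schwarz inequality, this proves (6.4) for $|x-y|\le30h_k$, also for parts of the charge.

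For $|x-y|>30h_k$, fix $\xi\in U_x$. Subtract from $G_\Omega(\xi,\cdot)$ its quadratic Taylor polynomial at a point of $J_{k,y}$. This polynomial belongs to $\mathcal P$ and is annihilated by $\eta_{k,y}$. Since $\operatorname{dist}(Q,\partial\Omega)\ge m$, interior estimates give $|\nabla_{\xi'}^3G_\Omega(\xi,\xi')|\lesssim|\xi-\xi'|^{-4}$ on $Q\times Q$. Therefore
$$|u(\eta_{k,y})(\xi)|\lesssim\frac{h_k^3}{|x-y|^4}\sum_{x'}|b_{x'}|\lesssim\frac{h_k^{7/2}}{|x-y|^4}|\eta_{k,y}|,$$
which proves (6.4) in this case.

For (6.5), the same Taylor argument and (6.1) apply when $\operatorname{dist}(x,D)>30h_q$. Otherwise the triangle inequality suffices, also for parts, because $D$ has boundedly many holes. ∎

### 6.3. Convergence

**Theorem 6.3.** *Consider the Laplace problem on a cubic array with $\operatorname{dist}(Q,\partial\Omega)\ge m$, and fix $q\ge2$. The schedule of Section 6.1 has length at most $(1+C_064^{-q})N$, with $C_0$ absolute, and satisfies $\kappa\le C(q)$.*

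*Proof.* If $K<q$, the bound follows from Theorem 4.3 with $n=0$. Otherwise, we insert the decomposition of Lemma 6.1 into (2.1), assigning each charge to the corresponding group of reflections in Algorithm 2. Every tail consists of a part of the current charge and all later charges in full. Recall that each hole is visited a bounded number of times.

The charge $\eta_*=\sum_xb_x\sigma_x$ appears only in the tails of step 1. As in Lemma 6.2, its parts contribute $\lesssim|b_x|+h_K^{-1/2}|\eta_*|$ at $x\in X_K$. Since $|X_K|\lesssim h_K$, their total contribution to $\Xi$ is $\lesssim|\eta_*|^2$.

By (6.5) and the Schur test, the charges $\zeta_D$ contribute $\lesssim\sum_D|\zeta_D|^2$. The terms $|b_x|$ in (6.4) contribute $\lesssim\sum_{k,y}|\eta_{k,y}|^2$, since each hole lies in boundedly many sets $J_{k,y}$.

It remains to sum the last term in (6.4). Define
$$F_k(x)=h_k^{-1/2}\sum_{y\in Y_k}\Big(1+\frac{|x-y|}{h_k}\Big)^{-4}|\eta_{k,y}|,\qquad\alpha_k=\sum_{y\in Y_k}|\eta_{k,y}|^2.$$
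No $\eta_{k,y}$ occurs in a tail of step 3. When $x\in X_j$ is visited in step 1 or 2, only levels $k\le j+1$ occur in the tail. We must therefore bound
$$\Xi'=\sum_j\sum_{x\in X_j}\Big(\sum_{k\le j+1}F_k(x)\Big)^2.$$

The Cauchy–Schwarz inequality and summation over a lattice give
$$\sum_{x\in\frac124^j\mathbb Z^3}F_k(x)^2\lesssim h_k^{-1}\big(1+h_k^364^{-j}\big)\alpha_k=(8^{-k}+64^{k-j})\alpha_k.\tag{6.6}$$
Since $\sum_{q\le k\le j+1}(2^{-k}+2^{k-j})\le5$, we also have
$$\Big(\sum_{k\le j+1}F_k(x)\Big)^2\le5\sum_{k\le j+1}\min\{2^k,2^{j-k}\}F_k(x)^2.$$
For fixed $k$, apply (6.6) to each $X_j$ with $j<2k$. Apply it once more to the disjoint union of the $X_j$ with $j\ge2k$, which lies in $\frac124^{2k}\mathbb Z^3$. This yields
$$\Xi'\lesssim\sum_k\alpha_k\Big(\sum_{j=k-1}^{2k-1}2^{j-k}(8^{-k}+64^{k-j})+2^k(8^{-k}+64^{-k})\Big)\lesssim\sum_k\alpha_k.$$
By (6.2), $\Xi\lesssim\|u(\mu)\|^2$, and (2.1) gives the bound on $\kappa$. ∎

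## 7. Conclusion

For separated holes, the alternating method of reflections needs no coarse space to converge at a rate independent of $N$. Any sweep can be completed by $n\le N$ reflections to give $\kappa\lesssim(N/(n+1))^{4/3}$, and this is optimal for a prescribed numbering. On cubic arrays, scalability requires a number of repetitions proportional to $N$, even when the whole order is free.

Three questions remain. First, when the whole order is free, our upper and lower bounds agree on the threshold for scalability but not on the exponent. Second, we have an explicit schedule only for the Laplace problem on cubic arrays; a fast construction for general configurations and for Stokes flow is open. Third, our estimates count sequential reflections, and we have not studied how to evaluate the boundary discrepancies efficiently or in parallel.
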